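# On the Number of Rings in the Capacity-Achieving Input of the Coherent Rayleigh Fading Channel with Polar Quantization

Claude

*Autonomous unpublished manuscript*

**Abstract**—A polar quantizer keeps $b_1\ge1$ bits of the phase and $b_2\ge1$ bits of the magnitude of each received sample. For the static Gaussian channel, Bernardo, Zhu, and Evans described an optimal amplitude phase shift keying (APSK) input whose number of rings is bounded in terms of $b_2$, and they asked what happens under fading. We answer this for Rayleigh fading known only at the receiver, with thresholds that do not adapt to the fading. APSK with finitely many rings remains optimal, but no bound in terms of $(b_1,b_2)$ survives. With one magnitude bit and large signal-to-noise ratio $P$, every optimal input has at least $cP^{2/3}$ rings when the threshold is proportional to $\sqrt P$. It has at least $cP^{4/9}(\ln P)^{2/9}$ rings when the threshold is optimized. In the latter case, the gap between the capacity and $b_1+1$ bits is of order $(\ln P/P)^{1/3}$. We find its exact constant and the limiting law of the input power, and we show that inputs with two amplitude levels asymptotically lose 0.81 dB.

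**Index Terms**—Low-resolution ADCs, Ergodic Capacity, Polar Quantization, Amplitude Phase Shift Keying, Rayleigh Fading

## I. Introduction

Coarse analog-to-digital converters (ADCs) save power at the receiver, and they also tend to simplify the optimal transmitter. A receiver that distinguishes few outputs usually calls for few input symbols. Results of this kind reduce the computation of capacity to a search whose dimension is fixed by the hardware.

Singh, Dabeer, and Madhow [2] proved that $K+1$ mass points suffice for the real Gaussian channel with $K$ quantization cells. Vu et al. [3] gave a bound of the same type for noncoherent Rician fading. When the receiver knows the fading, the pair of quantizer output and fading coefficient has a continuous alphabet, so these counting arguments do not apply. The known optimal inputs are nevertheless simple. One amplitude level suffices for coherent Rayleigh fading with one-bit in-phase and quadrature converters [4], and also with a $b$-bit phase quantizer [5, Theorem 3]. Koch and Lapidoth [6] studied one-bit magnitude quantization of the same channel at low signal-to-noise ratio (SNR), with a threshold that depends on the fading.

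Bernardo, Zhu, and Evans [1] combined phase and magnitude quantization on the static Gaussian channel. Their main theorem states that an APSK input with at most $2^{b_2}$ amplitude levels achieves capacity. They asked whether APSK also achieves the ergodic capacity under fading, and how knowledge of the fading changes the optimal input.

This paper determines how much of that structure carries over to coherent Rayleigh fading. The APSK form carries over. The bound on the number of rings fails by a power of the SNR, already for one magnitude bit and even at the best threshold. The reason is that fading turns one fixed threshold into a continuum of effective thresholds on the input. The transmitter keeps the magnitude bit informative in deep fades by spreading its power over many levels.

The finiteness proof follows the analytic method of Smith [7] and Abou-Faycal et al. [8]. The ring count adapts a technique from the amplitude-constrained Gaussian channel. For peak amplitude $A$, Firdaus, Barletta, and Dytso [9] proved that order $A^{4/3}$ mass points are needed, and Fan et al. [10] give the exact asymptotics. Both papers move a Gaussian weight through the noise convolution, and [10] then excludes wide gaps with a band-limited test function. We use both ideas. Our channel has no peak constraint, its noise is only approximately Gaussian in the relevant coordinate, and its optimal output is not flat. We must therefore first locate a region in which rings accumulate and construct a comparison law there.

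## II. Problem Formulation and Main Results

Consider the memoryless channel
$$Z=HX+N,\qquad \mathbb E|X|^2\le P,$$
where $H$ and $N$ are independent $\mathcal{CN}(0,1)$ variables, independent of $X$. Thus $P>0$ is the SNR. Let $M=2^{b_1}$ and $K=2^{b_2}$, with $b_1,b_2\ge1$.

The output $Y_1$ identifies which of $M$ equal sectors contains $Z$. The output $Y_2$ equals $k$ when $q_k\le|Z|<q_{k+1}$, where $0=q_0<q_1<\dots<q_K=\infty$. The thresholds may depend on $P$ but not on $H$. The decoder knows $H$, so the ergodic capacity is
$$\mathsf C=\sup I(X;Y_1,Y_2\mid H).$$

An *amplitude level* is a point of the support of $|X|$, possibly zero. An *APSK input* has finitely many levels and places an equiprobable $M$-PSK ring on each nonzero level. We ask: *how many amplitude levels does a capacity-achieving input need?*

Information is measured in nats. We write $h$ for the binary entropy function, $D(p)=\ln2-h(p)$, and $Q$ for the standard normal tail.

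**Definition 1.** Let
$$\alpha=\frac{M}{8\sqrt\pi}\int_{\mathbb R}h(Q(z))\,dz,\qquad \gamma=\int_0^\infty\frac{dv}{1+e^{v^2}}\approx0.536 .$$
For a random variable $T\ge0$, let
$$\mathcal J(T)=\int_0^\infty D\big(\Pr(T>v)\big)\frac{dv}{v^2}.$$
For $L\in\{2,3,\dots,\infty\}$, let $\Gamma_L$ be the infimum of $\mathcal J(T)$ over all $T$ with $\mathbb ET\le1$ that take at most $L$ values. Here and below, $L=\infty$ means no restriction.

**Theorem 1.** *Let $b_1,b_2\ge1$.*

*(a) For every $P$ and all thresholds, an APSK input achieves capacity. All capacity-achieving inputs have the same amplitude distribution, and hence the same finite number $L^*$ of levels.*

*(b) If $q_k=\tau_k\sqrt P$ with fixed $0<\tau_1<\dots<\tau_{K-1}$, then $L^*\to\infty$ as $P\to\infty$.*

The scaling in (b) amounts to fixing the power and the quantizer while the noise vanishes. The next two theorems concern one magnitude bit. In that case we write $\lambda=q_1^2$.

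**Theorem 2.** *Let $b_2=1$, and fix $b_1\ge1$ and $L\in\{2,3,\dots,\infty\}$. Let $\mathsf C_L(P)$ be the supremum of the mutual information over the threshold and over inputs with at most $L$ levels. As $P\to\infty$,*
$$\ln(2M)-\mathsf C_L(P)\sim3\left(\frac{\alpha^2\,\Gamma_L\ln P}{6P}\right)^{1/3}.\tag{1}$$
*Here $\Gamma_\infty=\gamma^2$, $\Gamma_2=\frac12\ln2$, and $\Gamma_L>\Gamma_\infty$ for every finite $L$.*

*Any thresholds and inputs that attain (1) for $L=\infty$ satisfy*
$$\lambda\sim\left(\frac{\alpha^2P^2\ln P}{6\gamma^4}\right)^{1/3},\qquad \Pr(|X|^2>vP)\to\frac1{1+e^{\gamma^2v^2}}\quad(v>0).\tag{2}$$

**Theorem 3.** *Let $b_2=1$, and fix $b_1\ge1$ and $A\ge1$. There are $c,P_0>0$ such that $L^*\ge c\lambda^{2/3}$ whenever $P\ge P_0$ and*
$$A^{-1}(P^2\ln P)^{1/3}\le\lambda\le AP.\tag{3}$$

**Corollary 1.** *Fix $b_1\ge1$. Each of the following holds for all large $P$, with some $c>0$ independent of $P$.*

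*(a) If $b_2=1$ and $q_1=\tau_1\sqrt P$ with $\tau_1>0$ fixed, then $L^*\ge cP^{2/3}$.*

*(b) If $b_2=1$ and the threshold maximizes capacity, or merely attains (1) for $L=\infty$, then $L^*\ge cP^{4/9}(\ln P)^{2/9}$.*

*(c) For every $b_2\ge1$, some choice of thresholds gives $L^*\ge cP^{2/3}$.*

Sections III–V prove the three theorems in turn. Throughout, $c$ and $C$ denote positive constants that may change from line to line.

## III. Structure of the Optimal Input: Proof of Theorem 1

### A. Symmetry and Reduction to the Amplitude

Let $G=|H|^2$ and $S=|X|^2$, and let $F$ be the law of $S$. Define
$$V_k(t)=\int_{q_k^2}^{q_{k+1}^2}e^{-t-r}I_0(2\sqrt{rt})\,dr,\qquad p_k(g)=\int V_k(gs)\,dF(s).$$
Then $p_k(g)=\Pr(Y_2=k\mid G=g)$.

Let $\bar h(t)$ be the entropy of the quantized value of $\sqrt t\,e^{j\phi}+N$, averaged over uniform $\phi$. Put $w(s)=\mathbb E\,\bar h(Gs)$. Define $\bar h_0$ and $w_0$ in the same way from the phase output alone.

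Write $\mathsf H$ for entropy. Since the phase of $H$ is uniform, $\mathsf H(Y_1,Y_2\mid X,H)=\int w\,dF$. Also $\mathsf H(Y_1\mid Y_2,H)\le\ln M$. As in [1], equality holds if the law of $X$ is invariant under rotation by $2\pi/M$. The largest mutual information for a given $F$ is therefore
$$I(F)=\ln M+\mathbb E\,\mathsf H\big(p_0(G),\dots,p_{K-1}(G)\big)-\int w\,dF,\tag{4}$$
and $M$-PSK phases attain it.

The functional $I$ is concave and weakly continuous. The laws with mean at most $P$ form a weakly compact set, so a maximizer exists.

**Lemma 1.** *(i) The function $w_0$ is positive and continuous, and $w_0(s)\sim2\sqrt2\,\alpha/\sqrt s$ as $s\to\infty$.*

*(ii) If $V(t)=\Pr(|\sqrt t+N|\ge q)$, then $\mathbb E\,h(V(Gs))\le C/q$ for all $s\ge0$ and $q>0$. Consequently, $w_0\le w\le w_0+CK/q_1$.*

*Proof.* See Appendix A. ∎

### B. Kuhn–Tucker Condition

Let $F$ be optimal. Since $I_0\ge1$, Jensen's inequality gives
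$$p_k(g)\ge V_k(0)e^{-gP}.\tag{5}$$
At fixed thresholds, the capacity is concave and nondecreasing in $P$. Let $\mu\ge0$ be a supergradient at $P$. Then $F$ maximizes $I(F)-\mu\int s\,dF$ over all laws with finite mean.

We differentiate toward a point mass at $s$, using (5) for dominated convergence. For a suitable constant $c_0$, this gives
$$U(s):=c_0+\mu s+w(s)+R(s)\ge0\quad(s\ge0),\qquad U=0\ \text{ on }\operatorname{supp}F,\tag{6}$$
where
$$R(s)=\mathbb E\sum_{k<K-1}V_k(Gs)\ln\frac{p_k(G)}{p_{K-1}(G)}.$$

### C. Finiteness and Uniqueness

In this subsection, constants may depend on $P$ and on the thresholds. For $k<K-1$, the function $V_k$ is entire and $|V_k(t)|\le Ce^{-\operatorname{Re}t+C\sqrt{|t|}}$. By (5), $R$ is analytic on $\operatorname{Re}s>-1$, and $R(s)=O(1/s)$ as $s\to+\infty$. Moreover,
$$w(s)=\frac1s\int_0^\infty e^{-t/s}\,\bar h(t)\,dt\tag{7}$$
is analytic on $\operatorname{Re}s>0$. It tends to zero as $s\to+\infty$, because $\bar h$ does.

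If $\mu>0$, then $U(s)\to\infty$. If $\mu=0$, then (6) forces $c_0\ge0$, and Lemma 1 gives $U\ge w_0+R>0$ for large $s$. In both cases the zeros of $U$ are bounded. By analyticity, they can accumulate only at $0$.

Suppose that they do. The transition probabilities are positive and real analytic in the plane, so the circular mean of their entropy is an even analytic function of the radius. Thus $\bar h$ is real analytic on $[0,\infty)$. Let $h_n$ be its Taylor coefficients at $0$. Since $\bar h$ is bounded, $w$ has the asymptotic expansion $\sum n!\,h_ns^n$ as $s\downarrow0$.

Accumulation of zeros makes every coefficient of the expansion of $U$ vanish. Since $U-w$ is analytic on $|s|<1$, we get $n!\,h_n=O(2^n)$. Hence $\sum h_nt^n$ is entire and equals $\bar h$ on $[0,\infty)$. Termwise integration in (7) now gives $U=0$ on $(0,\frac12)$, and therefore on $(0,\infty)$. This contradiction shows that $F$ has finite support.

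By strict concavity of entropy, two optimal laws give the same function $p_0(g)$. The entire function $V_0$ is not a polynomial, so the two laws have equal moments of infinitely many orders. Both have finite support, so they coincide. This proves part (a).

### D. Divergence of the Number of Levels

Let $q_k=\tau_k\sqrt P$. Suppose that $L^*$ stays bounded along a sequence $P\to\infty$. Along a subsequence, $S/P$ converges in law to some $T$ that takes finitely many values and has $\mathbb ET\le1$.

Let $\mathcal H(T)$ be the entropy of the vector $\big(\Pr(\tau_k^2\le gT<\tau_{k+1}^2)\big)_k$, averaged over $g$ with the law of $G$. Here $\tau_0=0$ and $\tau_K=\infty$. For all but countably many $g$, the vector $(p_k(g))_k$ converges to this one. Hence $\limsup\mathsf C\le\ln M+\mathcal H(T)$.

For any $T'\ge0$ with $\mathbb ET'\le1$, consider the input power $\sqrt P+(P-\sqrt P)T'$. By (4) and Lemma 1, it gives $\liminf\mathsf C\ge\ln M+\mathcal H(T')$. Thus $T$ maximizes $\mathcal H$.

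Choose $b\ge1$ with $T\le b$. Mix into the law of $T$, with small weight, the law that equals $2b$ with probability $1/(2b)$ and $0$ otherwise. For $\tau_{K-1}^2/(2b)<g<\tau_{K-1}^2/b$, this gives positive probability to a cell that had none. The difference quotient of the entropy therefore tends to $+\infty$ for these $g$. By concavity, it is at least $-\ln K$ for every $g$. Fatou's lemma shows that $\mathcal H$ increases, a contradiction. ∎

## IV. The $(b_1,1)$-bit Channel at High SNR: Proof of Theorem 2

From now on $b_2=1$, $V=V_1$, $p=p_1$, and $\theta=\lambda/P$. By (4), the gap to $b_1+1$ bits is
$$\Delta(F):=\ln(2M)-I(F)=\mathbb E\,D(p(G))+\int w\,dF.$$
Let $\Delta_L(P,\lambda)$ be its infimum over laws with mean at most $P$ and at most $L$ support points.

### A. Noise as a Random Threshold

Differentiating the Poisson series for the noncentral chi-square tail gives
$$V'(t)=e^{-t-\lambda}\sqrt{\lambda/t}\;I_1(2\sqrt{\lambda t})>0.\tag{8}$$
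Thus $V$ is the distribution function of a variable $\xi\ge0$, which has an atom $e^{-\lambda}$ at zero. We take $\xi$ independent of $(G,S)$, so that $p(g)=\Pr(\xi\le gS)$.

Since $\Pr(|N|\ge r)=e^{-r^2}$,
$$V(t)\le e^{-(\sqrt t-\sqrt\lambda)^2}\ \ (t\le\lambda),\qquad 1-V(t)\le e^{-(\sqrt t-\sqrt\lambda)^2}\ \ (t\ge\lambda).\tag{9}$$
In particular, $\xi/\lambda\to1$ in probability as $\lambda\to\infty$. Markov's inequality gives
$$p(g)\le\frac{gP+1}{\lambda},\qquad\text{and hence}\qquad\Delta(F)\ge D(\tfrac14)(1-e^{-\theta/8})\ \text{ if }\lambda\ge8.\tag{10}$$

### B. The Limiting Problem

**Lemma 2.** *Each infimum $\Gamma_L$ is attained, and every minimizer has $\Pr(T=0)=\frac12$. We have $\Gamma_2=\frac12\ln2$ and $\Gamma_L>\Gamma_\infty=\gamma^2$ for finite $L$. For $L=\infty$, the unique minimizer has tail $p_*(v)=1/(1+e^{\gamma^2v^2})$.*

*Proof.* The admissible laws form a weakly compact set, and $\mathcal J$ is lower semicontinuous by Fatou's lemma. Finiteness of $\mathcal J$ forces $\Pr(T>0)=\frac12$. For $L=2$, this leaves only equiprobable values $0$ and $b\le2$, for which $\mathcal J=(\ln2)/b$.

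For each $v>0$, the value $p_*(v)$ uniquely minimizes $D(p)/v^2+\gamma^2p$ over $p\in[0,1]$. The function $p_*$ is decreasing, and $\int p_*=1$ by the definition of $\gamma$. It is therefore the unique optimal tail. Integration by parts gives
$$\Gamma_\infty=\int_0^\infty\frac{D'(p_*)\,p_*'}{v}\,dv=-\gamma^2\int_0^\infty v\,p_*'\,dv=\gamma^2 .$$
Attainment and uniqueness imply the strict inequality. ∎

**Proposition 1.** *Suppose that $\lambda\to\infty$ and $\theta$ stays bounded. Then*
$$\Delta_L(P,\lambda)\le(1+o(1))\left(\alpha\sqrt{\frac{\ln\lambda}{\lambda}}+\Gamma_L\theta\right).\tag{11}$$
*If also $\theta\to0$, then (11) holds with equality. More precisely, if $\theta\to0$ and $S/P\to T$ in law, then for every $\Gamma<\mathcal J(T)$, eventually*
$$\Delta(F)\ge(1-o(1))\,\alpha\sqrt{\frac{\ln\lambda}{\lambda}}+\Gamma\theta.\tag{12}$$

*Proof.* See Appendix B. ∎

The first term comes from phase errors on the symbols that must stay below the threshold. The second comes from deep fades of the symbols that should exceed it.

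### C. Optimizing the Threshold

Let $\delta_L$ be the right side of (1), and put $\lambda_L=\big(\alpha^2P^2\ln P/(6\Gamma_L^2)\big)^{1/3}$. By (11), $\Delta_L(P,\lambda_L)\le(1+o(1))\delta_L$.

Conversely, take any thresholds and admissible laws with $\Delta(F)\le(1+o(1))\delta_L$. Since $\int w_0\,dF\to0$, we have $S\to\infty$ in probability. If $\lambda$ were bounded along a subsequence, then $p(g)\to1$ for each $g>0$, and $\Delta(F)$ would not vanish. Thus $\lambda\to\infty$, and (10) gives $\theta\to0$.

By Proposition 1, both terms on the right side of (11) are $O(\delta_L)$. Hence $\ln\lambda\sim\frac23\ln P$. With $t=\lambda/\lambda_L$, Proposition 1 now reads
$$\Delta(F)\ge(1-o(1))\,\delta_L\,\frac{2t^{-1/2}+t}{3}.$$
The last factor has its unique minimum, equal to $1$, at $t=1$. This proves (1) and $\lambda\sim\lambda_L$.

By (12), every subsequential limit $T$ of $S/P$ has $\mathcal J(T)\le\Gamma_L$. For $L=\infty$, Lemma 2 identifies this limit and gives (2). ∎

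## V. Counting the Rings: Proof of Theorem 3

Assume (3), let $P$ be large, and let $F$ be optimal. Constants, including those called *fixed*, depend only on $A$ and $b_1$. By (3),
$$c\sqrt{\ln\lambda/\lambda}\le\theta\le A,\qquad P\le C\lambda^{3/2}.\tag{13}$$
Put $\epsilon=\lambda^{-1/3}$. We write $\mathcal E$ for any quantity bounded in absolute value by $Ce^{-c/\epsilon}$. Multiplying by a fixed power of $\lambda$ preserves this property.

We shall find a fixed interval in which the gaps between the values of $\ln(S/P)$ are at most $C\epsilon^2$.

### A. Kuhn–Tucker Condition on a Logarithmic Scale

**Lemma 3.** *The normalized multiplier $\mu_1=\mu P/\theta$ satisfies $c\le\mu_1\le C$.*

*Proof.* Write $\Delta(P)=\Delta_\infty(P,\lambda)$. The supergradient inequality gives, for every $t>1$,
$$\frac{\Delta(P)-\Delta(tP)}{t-1}\le\mu P\le2\Delta(P/2).$$
The upper bound follows from (11) and (13).

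For the lower bound, it suffices to consider sequences with $P\to\infty$ and $\theta\to\theta_0$. If $\theta_0=0$, Proposition 1 and (13) give $\Delta(P)-\Delta(2P)=(\gamma^2/2+o(1))\theta$. If $\theta_0>0$, then $\Delta(P)$ stays away from zero by (10), whereas $\Delta(tP)\le\gamma^2\theta_0/t+o(1)$. A large constant $t$ completes the proof. ∎

Substitute $s=Pe^x$ and $g=\theta e^{-y}$. The variable $\ln(\theta/G)$ has density $\theta f(y)$, where $f(y)=\exp(-y-\theta e^{-y})$. Define
$$u(x)=\frac{U(Pe^x)}\theta,\qquad\Psi(x)=\Pr(S>Pe^x),\qquad\tilde p(y)=p(\theta e^{-y}),\qquad\Lambda=\ln\frac{1-\tilde p}{\tilde p}.$$
The function $\Lambda$ is nondecreasing. Let $\nu=-d\Psi$. Its *atoms* correspond to the nonzero amplitude levels. By (6), $u\ge0$ everywhere and $u=0$ at every atom.

Let $\zeta=\ln(\xi/\lambda)$. Then $V(gs)=\Pr(\zeta\le x-y)$, and $\Pr(|\zeta|>\epsilon)=\mathcal E$ by (9). Let $\kappa$ be the conditional density of $\zeta$ given $|\zeta|\le\epsilon$. Define the adjoint operators
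$$\mathcal K\phi(x)=\int\kappa(t)\phi(x-t)\,dt,\qquad\mathcal K^*\phi(y)=\int\kappa(t)\phi(y+t)\,dt .$$

By (5), $|\Lambda|\le\lambda+gP+1$, so $|f\Lambda|\le\lambda^C$ on $\mathbb R$. Up to an additive constant, $R(Pe^x)/\theta=-\int f(y)\Lambda(y)\Pr(\zeta\le x-y)\,dy$. Therefore, uniformly on $\mathbb R$,
$$\tilde p=\mathcal K^*\Psi+\mathcal E,\qquad u'=r-\mathcal K(f\Lambda)+\mathcal E,\tag{14}$$
where
$$r(x)=\mu_1e^x+\frac1\theta\frac{d}{dx}w(Pe^x).$$

For $|\arg s|<\pi/2$, (7) gives $|w(s)|\le w(|s|/\cos\arg s)/\cos\arg s$. By Lemma 1 and (13), $w(Pe^x)/\theta\to0$ locally uniformly on the strip $|\operatorname{Im}x|<\pi/2$. In the same sense,
$$\ell(x):=\frac{r(x)}{f(x)}=\mu_1\exp(2x+\theta e^{-x})+o(1).$$

Fix $x_1\ge4$ with $Ae^{1-x_1}\le1$. On each fixed compact subinterval of $[x_1-1,\infty)$, Lemma 3, Cauchy's estimate, and (10) give
$$|\ell|\le C,\qquad c\le\ell'\le C,\qquad\Lambda\ge1.\tag{15}$$

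### B. A First Approximation to the Optimal Law

Without noise, $u'=0$ would give $\Psi=\Psi_1$, where $\Psi_1=1/(1+e^\ell)$. The next result shows that this is nearly true on a fixed interval.

**Proposition 2.** *There is a fixed interval $\mathcal I=[x_0-4,x_0+4]\subset[x_1,\infty)$ on which $|\Psi-\Psi_1|\le C\epsilon$ and $u\le\lambda^C$.*

*Proof.* See Appendix C. ∎

### C. A Smooth Comparison Law

We now correct $\Psi_1$ for the noise. Let $\mathcal N_a$ be the complex $a$-neighborhood of $\mathcal I$. Suppose that $\phi$ is analytic and bounded by $C$ on $\mathcal N_a$, with $a$ fixed.

Cauchy's estimate gives $|(1-\mathcal K)\phi|\le C\epsilon$ on $\mathcal N_{3a/4}$. It also shows that each further application of $1-\mathcal K$ multiplies the supremum by at most $\frac13$, provided the neighborhood shrinks by $4\epsilon$. Set
$$\psi=\sum_{n=0}^{\lfloor a/(16\epsilon)\rfloor}(1-\mathcal K)^n\phi.$$
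Then $\psi=\phi+O(\epsilon)$ on $\mathcal N_{a/2}$, and $\mathcal K\psi=\phi+\mathcal E$ on $\mathcal I$. The same construction works for $\mathcal K^*$. Both preserve real values on the real axis.

Apply this to $\phi=r$, and write the result as $f\Lambda_0$. Then $\Lambda_0=\ell+O(\epsilon)$. On a smaller fixed neighborhood $|\operatorname{Im}\Lambda_0|\le1$, so $\tilde p_0=1/(1+e^{\Lambda_0})$ is analytic and bounded there.

A second application, now with $\mathcal K^*$ and $\phi=\tilde p_0$, gives an analytic function $\Psi_0=\Psi_1+O(\epsilon)$. On $\mathcal I$,
$$\mathcal K(f\Lambda_0)=r+\mathcal E,\qquad\mathcal K^*\Psi_0=\tilde p_0+\mathcal E.\tag{16}$$
By (15) and Cauchy's estimate, $\rho=-\Psi_0'$ satisfies $c\le\rho\le C$ and $|\rho'|\le C$ on $\mathcal I$.

Choose any point of $[x_0-1,x_0+1]$ and translate it to the origin. All estimates below are uniform in this choice. Put
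$$m=(\Psi-\Psi_0)\mathbf 1_{[-2,2]}.$$
Then $|m|\le C\epsilon$ by Proposition 2, and $dm=\rho\,dx-d\nu$ on $(-2,2)$.

On $[-2,2]$, both $\tilde p$ and $\tilde p_0$ equal $\Psi_1+O(\epsilon)$, so they stay away from $0$ and $1$. The mean value theorem gives $f(\Lambda_0-\Lambda)=B(\tilde p-\tilde p_0)$ for a function $B$ with $c\le B\le C$. Set $B=1$ elsewhere. Combining (14) and (16) yields
$$u'=\mathcal K(B\,\mathcal K^*m)+\mathcal E\qquad\text{on }[-1,1].\tag{17}$$

### D. Exponential Agreement of the Outputs

For $n\ge0$, let
$$\hat\kappa_n(\omega)=\int\kappa(t)\Big(\frac t{2\epsilon}\Big)^ne^{j\omega t}\,dt.$$

**Lemma 4.** *There is an absolute constant $\delta_0>0$ such that, for large $\lambda$:*

*(i) $|\hat\kappa_0(\omega)|\ge\frac12e^{-\omega^2/\lambda}$ for $|\omega|\le\delta_0\epsilon^{-2}$.*

*(ii) $|\hat\kappa_n(\omega)|\le C|\hat\kappa_0(\omega)|+Ce^{-\delta_0^2/\epsilon}$, uniformly in $n\ge0$ and $\omega\in\mathbb R$.*

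*Proof.* See Appendix D. ∎

Let $\beta=\delta/\epsilon$, where $\delta\in(0,1)$ is a small constant to be chosen. Put $\eta(x)=e^{-\beta x^2}$ and $v=\eta m$. In the next proof, only the $\mathcal E$ terms depend on $\delta$.

**Proposition 3.** *For a sufficiently small fixed $\delta$, we have $\|\mathcal K^*v\|_2=\mathcal E$.*

*Proof.* Integrate by parts and use $u\,d\nu=0$:
$$\int_{-1}^1\eta^2u'm\,dx=\mathcal E-\int_{-1}^1\eta^2u\,(\rho-4\beta xm)\,dx.$$
Here $|4\beta xm|\le C\delta\le\rho$ if $\delta$ is small. Since $u\ge0$, the left side is at most $\mathcal E$.

Insert (17). Extending the integral to $\mathbb R$ changes it by $\mathcal E$, because $\eta^2\le e^{-2\delta/\epsilon}$ outside $[-1,1]$. Taking adjoints gives
$$\int B\,v_+v_-\,dy\le\mathcal E,\qquad v_+=\eta\,\mathcal K^*(v/\eta),\qquad v_-=\eta^{-1}\mathcal K^*(\eta v).\tag{18}$$
The functions $v_\pm$ vanish outside $[-3,3]$, and
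$$v_\pm(y)=\int\kappa(t)\,e^{\pm\beta(2yt+t^2)}\,v(y+t)\,dt.$$
Expand the exponential as $1+\sum_{n\ge1}a_n^\pm(y)(t/2\epsilon)^n$. Its coefficients satisfy
$$\sum_{n\ge1}\sup_{|y|\le3}|a_n^\pm(y)|\le e^{12\delta+4\delta\epsilon}-1\le C\delta.$$
Lemma 4(ii) and Plancherel's theorem give
$$\|v_\pm-\mathcal K^*v\|_2\le C\delta\,\|\mathcal K^*v\|_2+\mathcal E.$$
Since $c\le B\le C$ and $\|v\|_2\le C$, (18) implies $(c-C\delta)\|\mathcal K^*v\|_2^2\le\mathcal E$. A small $\delta$ proves the claim. ∎

### E. Excluding Wide Gaps

By Proposition 3, $\|\mathcal K^*v\|_2\le Ce^{-c_1/\epsilon}$ for some $c_1>0$. Fix $0<\delta_1\le\delta_0$ with $\delta_1^2\le c_1/2$, and put $\Omega=\delta_1\epsilon^{-2}$. Since $\Omega^2/\lambda=\delta_1^2/\epsilon$, Lemma 4(i) shows that the Fourier transform of $v$ satisfies
$$\|\hat v\,\mathbf 1_{[-\Omega,\Omega]}\|_2=\mathcal E.\tag{19}$$

We use the classical Selberg minorant (see [11])
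$$\varphi_0(x)=\frac{\sin^2\pi x}{\pi^2x^2(1-x^2)}.$$
It is entire of exponential type $2\pi$ and nonpositive for real $|x|\ge1$. Both it and its derivative are $O(x^{-4})$ on $\mathbb R$. Poisson summation gives $\int\varphi_0=1$.

Let $\sigma=2\pi/\Omega$ and $\varphi(x)=\varphi_0(x/\sigma)$. Suppose that $(-\sigma,\sigma)$ contains no atom. Then $\varphi\le0$ at every atom, and so
$$\int_{(-2,2)}\varphi\eta\,dm\ge\int_{-2}^2\varphi\eta\rho\,dx=\sigma\rho(0)+O(\sigma^2\sqrt\beta)\ge c\epsilon^2.$$
The equality uses the fact that $\eta\rho$ has Lipschitz constant $O(\sqrt\beta)$.

On the other hand, integration by parts gives
$$\int_{(-2,2)}\varphi\eta\,dm=\mathcal E-\int(\varphi'-2\beta x\varphi)\,v\,dx.$$
The function $\varphi'-2\beta x\varphi$ has $L^2$ norm at most $\lambda^C$. By the Paley–Wiener theorem, its spectrum lies in $[-\Omega,\Omega]$. The right side is therefore $\mathcal E$ by (19), a contradiction for large $P$.

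Thus every open interval of length $2\sigma$ centered in $[x_0-1,x_0+1]$ contains an atom. It follows that
$$L^*\ge\frac1\sigma=\frac{\delta_1}{2\pi}\lambda^{2/3}.\qquad∎$$

*Proof of Corollary 1.* Part (a) is Theorem 3 with $\lambda=\tau_1^2P$. Part (b) follows from Theorem 3 and (2).

For (c), fix a large $P$ and let $q_2,\dots,q_{K-1}$ decrease to $q_1=\sqrt P$. For every input and fading value, the middle cells have total probability at most $q_{K-1}^2-q_1^2$. Hence (4) converges uniformly in $F$ to the one-bit functional. The optimal laws then converge weakly to the unique one-bit optimizer. Eventually they have at least as many support points as that optimizer, and (a) applies. ∎

## VI. Conclusion

For coherent Rayleigh fading with nonadaptive thresholds, finite APSK achieves the capacity of the polar-quantized channel. Its number of rings, however, cannot be bounded by the resolution of the quantizer. No bound of order $o(P^{2/3})$ holds uniformly over the thresholds, for any $b_1,b_2\ge1$.

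With one magnitude bit and an optimized threshold, every fixed number of levels incurs a power penalty that persists at high SNR. For the two levels allowed by the static result of [1], the asymptotic penalty is $\Gamma_2/\Gamma_\infty\approx1.206$, or 0.81 dB. Small constellations therefore remain useful, although a search over a fixed number of rings cannot find the exact optimizer at high SNR.

We have not proved an upper bound matching Theorem 3. For $b_2\ge2$, Theorem 1(b) gives no growth rate, and optimized thresholds are not treated. Rician fading and thresholds that track the fading are also left open.

## Appendix A: Proof of Lemma 1

(i) Positivity and continuity are immediate. Consider the input $re^{j\phi}$ to the noisy phase quantizer, where $|\phi|\le\pi/M$ is measured from the nearest sector boundary. The noise moves it out of its sector with probability at most $e^{-r^2\sin^2\phi}$. The entropy of $Y_1$ is therefore at most $Ce^{-r^2\sin^2\phi/2}$.

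Substitute $\phi=z/(\sqrt2\,r)$. The entropy is then at most $Ce^{-z^2/\pi^2}$, and it tends to $h(Q(z))$ as $r\to\infty$. Thus $r\bar h_0(r^2)$ is bounded and tends to $\frac{M}{2\sqrt2\,\pi}\int h(Q(z))\,dz$. Since $\mathbb EG^{-1/2}=\sqrt\pi$, dominated convergence gives $\sqrt s\,w_0(s)\to2\sqrt2\,\alpha$.

(ii) The bounds $h(p)\le2\sqrt{p(1-p)}$ and $\Pr(|N|\ge|r-q|)=e^{-(r-q)^2}$ give $h(V(r^2))\le2e^{-(r-q)^2/2}$. For $s>0$, the density of $\sqrt{Gs}$ at $r$ is at most $1/r$. Splitting at $r=q/2$ gives
$$\mathbb E\,h(V(Gs))\le2e^{-q^2/8}+4\sqrt{2\pi}/q\le C/q,$$
and this also holds for $s=0$. Finally, $Y_2$ is determined by $K-1$ threshold comparisons, so subadditivity of entropy gives the bound on $w$. ∎

## Appendix B: Proof of Proposition 1

**Upper bound.** Let $T$ attain $\Gamma_L$. Put
$$s_0=\frac{2\lambda}{\ln\lambda}-1,\qquad P'=P-s_0,\qquad S=\max(s_0,P'T).$$
Then $s_0/P\to0$, and this input is admissible.

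Let $\bar F(s)=\Pr(S\ge s)$. Since $p(g)=\mathbb E\bar F(\xi/g)$ and $D$ is convex,
$$\mathbb ED(p(G))\le\mathbb ED(\bar F(\xi/G)).$$
Given $S=s$, the variable $|Z|^2$ is exponential with mean $1+s$. Hence
$$\Pr(\xi/G\le s)=\mathbb EV(Gs)=e^{-\lambda/(1+s)}.$$
This equals $\lambda^{-1/2}$ at $s_0$, and its derivative is at most $\lambda/s^2$. Therefore
$$\mathbb ED(p(G))\le\lambda^{-1/2}\ln2+\Gamma_L\lambda/P'.$$
Also $\mathbb E\sqrt{s_0/S}\to\Pr(T=0)=\frac12$. Lemma 1 then gives $\mathbb Ew(S)\le(1+o(1))\,\alpha\sqrt{\ln\lambda/\lambda}$, which proves (11).

**Lower bound.** We have $\Delta(F)\ge\Delta'+\Delta''$, where
$$\Delta'=\mathbb E[D(p(G));G\le1],\qquad\Delta''=\mathbb E[D(p(G));G>1]+\int w_0\,dF.$$
The substitution $g=\theta/v$ gives
$$\frac{\Delta'}\theta=\int_\theta^\infty D\big(\Pr(S/P\ge v\xi/\lambda)\big)\,e^{-\theta/v}\,\frac{dv}{v^2}.$$
By Fatou's lemma, $\liminf\Delta'/\theta\ge\mathcal J(T)$.

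For $\Delta''$, fix $a\in(0,\frac12)$. Put $g_1=\frac{1-a}2\ln\lambda$ and $s_1=(1+a)\lambda/g_1$.

*Case A: $p(g_1)\ge\frac12+a$.* Since $p$ is nondecreasing, $\Delta''\ge D(\frac12+a)\lambda^{-(1-a)/2}$. This eventually exceeds $\alpha\sqrt{\ln\lambda/\lambda}$.

*Case B: $p(g_1)<\frac12+a$.* Here $\Pr(S>s_1)\Pr(\xi\le(1+a)\lambda)<\frac12+a$, so $\Pr(S\le s_1)\ge\frac12-a-o(1)$. Lemma 1(i) implies $\min_{s\le s_1}w_0(s)\sim2\sqrt2\,\alpha/\sqrt{s_1}$. Consequently,
$$\Delta''\ge(1-2a-o(1))\sqrt{\frac{1-a}{1+a}}\;\alpha\sqrt{\frac{\ln\lambda}\lambda}.$$

Letting $a\downarrow0$ proves (12). The laws of $S/P$ are tight, and their weak limits inherit the bounds on the mean and on the support size. Applying (12) along subsequences gives equality in (11). ∎

## Appendix C: Proof of Proposition 2

**Step 1: for each fixed $a\ge x_1$, some fixed interval $[a,b]$ contains an atom.**

Suppose that $[a,b]$ contains none. Let $s_-\ge0$ be the largest support point of $F$ below $Pe^a$. It exists because $\mathbb ES\le P$. Markov's inequality gives $\Pr(S>s_-)\le e^{-b}\le\frac14$.

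Put $s_+=Pe^{a+1}$. By (6),
$$0\le U(s_+)-U(s_-)\le\mu s_++w(s_+)-\mathbb E\Big[\big(V(Gs_+)-V(Gs_-)\big)\ln\frac{1-p(G)}{p(G)}\Big].\tag{20}$$

We first bound the negative part of the quantity inside the expectation. Let $\chi=1-V(gs_-)$. Then $1-p(g)\ge\frac34\chi$ and $0\le V(gs_+)-V(gs_-)\le\chi$. Where the logarithm is negative, $\chi<\frac23$. The negative part is thus at most $\chi\ln(2/\chi)\le Ch(\chi)$. By Lemma 1(ii) and (13), its expectation is $O(\lambda^{-1/2})=o(\theta)$.

Now consider the event $\ln(\theta/G)\in[a+\frac13,a+\frac23]$. It has probability at least $c_a\theta$, with $c_a>0$ independent of $b$. On this event, $V(Gs_+)\to1$, $V(Gs_-)\to0$, and $p(G)\le e^{-b}+o(1)$, all uniformly. The logarithm is therefore at least $b-1$ for large $P$.

Since $w(s_+)=o(\theta)$, dividing (20) by $\theta$ gives
$$c_a(b-1)\le\mu_1e^{a+1}+o(1).$$
By Lemma 3, this fails for a large fixed $b$.

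**Step 2: the value of $\Psi$ near an atom.**

Let $x_*$ be an atom in a fixed compact subinterval of $[x_1,\infty)$. Near $x_*$ we have $\Lambda\ge1$, $c\le f\le C$, and $|f'/f|\le1$. Hence (14) becomes
$$u'=f\cdot\big(\ell-(1+O(\epsilon))\,\mathcal K\Lambda\big).$$
Since $u'(x_*)=0$, we get $\mathcal K\Lambda(x_*)=\ell(x_*)+O(\epsilon)$.

The function $\mathcal K\Lambda$ is nondecreasing. Put $\vartheta=\mathcal K\Lambda(x_*+3\epsilon)-\mathcal K\Lambda(x_*)\ge0$. Then $u'\le C\epsilon$ on $[x_*,x_*+4\epsilon]$, and $u'\le C\epsilon-c\vartheta$ on its last quarter. Therefore
$$0\le u(x_*+4\epsilon)\le C\epsilon^2-c\vartheta\epsilon,$$
so $\vartheta=O(\epsilon)$. The same argument on the left, using $u(x_*-4\epsilon)\ge0$, gives $\mathcal K\Lambda(x_*-3\epsilon)=\ell(x_*)+O(\epsilon)$.

For $|y-x_*|\le2\epsilon$, monotonicity gives
$$\mathcal K\Lambda(x_*-3\epsilon)\le\Lambda(y)\le\mathcal K\Lambda(x_*+3\epsilon).$$
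Thus $\tilde p(y)=\Psi_1(x_*)+O(\epsilon)$ for these $y$. Finally, $\mathcal K^*\Psi(x+\epsilon)\le\Psi(x)\le\mathcal K^*\Psi(x-\epsilon)$, so (14) yields
$$\Psi(x)=\Psi_1(x_*)+O(\epsilon)\qquad\text{for }|x-x_*|\le\epsilon.\tag{21}$$

**Step 3: interpolation between atoms.**

By Step 1, there are atoms in fixed intervals $[x_1,b']$ and $[b'+9,b'']$. Set $x_0=b'+4$. Every $x\in\mathcal I$ lies between consecutive atoms $x_-\le x<x_+$, both in $[x_1,b'']$.

The function $\Psi$ is constant on $[x_-,x_+)$. By (21), its value there is within $C\epsilon$ of both $\Psi_1(x_-)$ and $\Psi_1(x_+)$. Since $\Psi_1$ is monotone, $|\Psi(x)-\Psi_1(x)|\le C\epsilon$.

Lastly, $u(x_-)=0$, and $|u'|\le\lambda^C$ on $[x_1,b'']$ by (14). This gives the bound on $u$. ∎

## Appendix D: Proof of Lemma 4

By (8), the density of $\zeta$ on $\mathbb R$ is
$$\lambda e^{t/2}e^{-\lambda(1+e^t)}I_1(2\lambda e^{t/2}).$$
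We use the standard estimate $I_1(z)=e^z(2\pi z)^{-1/2}(1+O(1/|z|))$, valid as $z\to\infty$ in $|\arg z|\le\pi/4$ [12, §10.40]. For complex $|t|\le2\epsilon$, the expression above equals
$$\sqrt{\frac\lambda{4\pi}}\;e^{t/4-\lambda(e^{t/2}-1)^2}\,(1+O(1/\lambda)).$$
Recall that $\lambda=\epsilon^{-3}$. The restriction of $\kappa$ to $[-\epsilon,\epsilon]$ therefore extends analytically to this disc as $\kappa_G(t)a(t)$, where
$$\kappa_G(t)=\sqrt{\frac\lambda{4\pi}}\,e^{-\lambda t^2/4},\qquad|a(t)-1|\le C\big(|t/\epsilon|^3+\epsilon\big).$$

By conjugation, we may assume $\omega\ge0$. Take $\delta_0\le\frac1{10}$, and put
$$\omega_0=\min(\omega,\delta_0\epsilon^{-2}),\qquad t_0=2\omega_0/\lambda\le2\delta_0\epsilon.$$
Move the integral defining $\hat\kappa_n$ to the segment $[-\epsilon,\epsilon]+jt_0$. On the whole contour, $|t/2\epsilon|\le1$.

The vertical sides contribute at most $C\epsilon\sqrt\lambda\,e^{-1/(4\epsilon)}$, which is $o(e^{-\delta_0^2/\epsilon})$. On the horizontal side,
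$$\big|\kappa_G(x+jt_0)\,e^{j\omega(x+jt_0)}\big|\le\kappa_G(x)\,e^{-\omega_0^2/\lambda}.$$
Thus, uniformly in $n$,
$$|\hat\kappa_n(\omega)|\le Ce^{-\omega_0^2/\lambda}.\tag{22}$$

If $\omega=\omega_0$, then $\kappa_G(x+jt_0)e^{j\omega(x+jt_0)}=\kappa_G(x)e^{-\omega^2/\lambda}$ exactly. Since $\int\kappa_G(x)|x/\epsilon|^3dx=O(\lambda^{-1/2})$,
$$\hat\kappa_0(\omega)=e^{-\omega^2/\lambda}\big(1+O(\delta_0^3)+o(1)\big).$$
A small $\delta_0$ gives (i). Part (ii) follows from (i) and (22). ∎
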